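\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\Wone}{\mathsf{W}_1}
\newcommand{\Wtwo}{\mathsf{W}_2}
\newcommand{\Wonek}{\mathsf{W}_{1,k}}
\newcommand{\RWone}{\mathsf{W}_1^{\eps}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tP}{\tilde{P}}
\DeclareMathOperator{\tr}{tr}

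\title{A Short Proof for Robust Distribution Learning with\\ Local and Global Adversarial Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary receives $n$ samples from a distribution $P$ with bounded covariance, replaces an $\eps$-fraction of them, and moves the others by $\rho$ on average. Nietert, Goldfeld, and Shafiee showed that a single efficiently computable estimate recovers every $k$-dimensional projection of $P$, for every $k$, within Wasserstein distance $O(\sqrt{k\eps}+\rho)$ plus a multiple of the sampling error. We give a short, self-contained proof. The idea is to treat outlier removal as a vertex cover problem on pairwise differences. The natural relaxation is convex, absorbs the local corruptions directly in its objective, and is rounded by a threshold. Its analysis needs no stability conditions, no passage through the 2-Wasserstein distance, and no iteration. The resulting estimator is deterministic and does not need to know $\rho$. Our two lemmas also give a brief proof for the original filtering algorithm, with its constants unchanged. For both algorithms, $O(d/\eps)$ samples suffice in place of $O(d\log(d)/\eps)$.
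\end{abstract}

\section{Introduction}

Data can be wrong in two ways at once. A few records may be gross outliers, as in classical robust statistics \citep{huber64}, while all of the others carry small errors. \citet{ngs24} study distribution learning against an adversary with both powers. Clean samples from a distribution $P$ on $\R^d$ have empirical measure $P_n$. The adversary replaces an $\eps$-fraction of them and displaces the rest by $\rho$ on average, producing $\tP_n$. An estimate $\hat P_n$ is judged by the \emph{$k$-dimensional max-sliced Wasserstein distance}
\[
  \Wonek(\hat P_n,P) := \sup_{U\in\cU_k}\Wone(U_\sharp\hat P_n,U_\sharp P),
  \qquad \cU_k := \{U\in\R^{k\times d}: UU^\top=I_k\}.
\]
Their main theorem states that if $\Sigma_P\preceq I_d$, $\eps$ is below an absolute constant, and $n=\Omega(d\log(d)/\eps)$, then a polynomial-time filtering algorithm achieves
\begin{equation}\label{eq:main}
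  \Wonek(\hat P_n,P)\lesssim\sqrt{k\eps}+\rho+\Wonek(P_n,P)\qquad\forall k\in[d]
\end{equation}
with probability at least $2/3$. The delicate points are that $\rho$ is not multiplied by $\sqrt k$ and that one estimate serves all $k$.
\medskip

Filters work with second moments, whereas the local corruption is bounded only in first moment. The original proof therefore splits this corruption into a $\Wtwo$ part and a total variation (TV) part. It then develops moment bounds for measures that are $\Wtwo$-close to stable ones, derives a transport bound and two certificate lemmas, and uses a certificate inside the progress analysis of the filter. We ask:
\begin{quote}
  \emph{Can \eqref{eq:main} be read directly off the constraints of one convex program?}
\end{quote}

\subsection{Our Results}

It can. The difference of two observed inliers is the sum of two vectors: a clean difference, which has bounded second moments, and a perturbation of average length at most $2\rho$. This description is convex and does not mention the unknown mean. It may fail for a pair only if that pair contains an outlier, so the outliers form a small vertex cover of the failing pairs. Algorithm~\ref{alg:cover} solves the fractional version of this covering problem and discards the points of large weight. For the remaining points, the first summand contributes $\sqrt{k\eps}$ to the error and the second contributes $\rho$.
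\medskip

The proof of \eqref{eq:main} consists of a coupling inequality (Lemma~\ref{lem:coupling}), a selection of inliers (Lemma~\ref{lem:inliers}), and this rounding step (Theorem~\ref{thm:main}(a)). Since the theorem of \citet{ngs24} names a particular algorithm, we also prove it for that algorithm (Theorem~\ref{thm:main}(b)), from the same two lemmas. The two parts can be read independently. No result from robust statistics and no matrix concentration inequality is used in either.

\subsection{Related Work}

\paragraph{Local and global corruptions.}
Besides \citet{ngs24}, the closest work is that of \citet{pp25}. They allow a stronger, sliced local adversary and obtain better rates for light-tailed isotropic distributions. They show that the perturbed sample contains a large subset obeying a generalized stability condition, and then filter using a certificate lemma of \citet{ngs24}. We need neither ingredient, but we do not recover their extensions. \citet{xch26} study a different sample selection rule, under structural restrictions on the outliers.

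\paragraph{Robust statistics.}
Lemma~\ref{lem:coupling} is a coupling form of the resilience argument \citep{scv18,zjs22}, which \citet{ncg23} developed for Wasserstein distances. Lemma~\ref{lem:inliers} uses the barrier potential of \citet{bss12}, tracked in expectation as in \citet{sv13}. Using this potential to prune a sample is due to \citet[Proposition~B.1]{csv17}. Convex programs for robust mean estimation must cope with the unknown mean, for example through approximate separation oracles \citep{dkk16} or sum-of-squares lifts \citep{hl18,kss18}. In the proof of part (b), the truncation at $\rho/\eps$ comes from \citet{ngs24}, and the comparison of expected deletions is the usual one for randomized filters \citep{dk23}.

\paragraph{Outliers as vertex covers.}
Threshold rounding for vertex cover goes back to \citet{hochbaum82}. Pairwise consistency tests are used to reject outliers in geometric perception \citep{syc21}, and \citet{cs24} round a semidefinite program with per-point outlier variables to embed metrics with outliers. We have not seen the program \eqref{eq:program}, or this route to \eqref{eq:main}, in earlier work.

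\subsection{Notation and Preliminaries}

The norm $\|\cdot\|$ is Euclidean, and $\lesssim$ hides absolute constants. A distribution $Q$ has mean $\mu_Q$, covariance $\Sigma_Q$, and image $U_\sharp Q$ under a matrix $U$. Over couplings $(X,Y)$ of $P$ and $Q$, the least value of $\E\|X-Y\|$ is $\Wone(P,Q)$, and the least value of $\Pr(X\ne Y)$ is $\|P-Q\|_\tv$. Couplings that share a marginal can be glued onto one probability space \citep[Lemma~7.6]{villani03}. Clearly $\Wonek\le\Wone$, and $\Wonek$ obeys the triangle inequality. Corruption is measured by
\[
  \RWone(Q,P):=\inf\{\Wone(P',P):\|P'-Q\|_\tv\le\eps\}.
\]
For a random vector $Z$, an event $E$, and $U\in\cU_k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
  \E\bigl[\one_E\|UZ\|\bigr]\le\sqrt{\Pr(E)\,\tr\bigl(U\,\E[ZZ^\top]\,U^\top\bigr)}.
\end{equation}

\section{Robust Distribution Learning}

We first isolate the property that makes an estimate accurate, and then show how to enforce it on a sample.

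\subsection{The Population Limit}\label{ssec:population}

\begin{definition}[Tail contribution]
For a distribution $Q$ with a finite first moment, let
\[
  t_k(Q,\eta):=\sup\E\bigl[\one_E\|U(Y-\mu_Q)\|\bigr].
\]
The supremum is over $U\in\cU_k$, random vectors $Y\sim Q$ on any probability space, and events $E$ with $\Pr(E)\le\eta$.
\end{definition}

By \eqref{eq:cs}, we have $t_k(P,\eta)\le\sqrt{k\eta}$ whenever $\Sigma_P\preceq I_d$.

\begin{lemma}[Coupling inequality]\label{lem:coupling}
If $P,P',Q$ have finite first moments and $\|Q-P'\|_\tv\le\eta<1$, then
\[
  (1-\eta)\,\Wonek(Q,P)\le\Wonek(P',P)+t_k(Q,\eta)+t_k(P,\eta).
\]
\end{lemma}
\begin{proof}
Fix $U\in\cU_k$. By gluing, take $Y\sim Q$, $Y'\sim P'$, and $X\sim P$ such that $E=\{Y\ne Y'\}$ has probability at most $\eta$ and $\E\|U(Y'-X)\|\le\Wonek(P',P)$. Pointwise,
\[
  \|U(Y-X)\|\le\|U(Y'-X)\|+\one_E\bigl(\|U(Y-\mu_Q)\|+\|U(X-\mu_P)\|+\|U(\mu_Q-\mu_P)\|\bigr).
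\]
Let $D=\E\|U(Y-X)\|$. The last norm is at most $D$ by Jensen's inequality, so taking expectations gives $D\le\Wonek(P',P)+t_k(Q,\eta)+t_k(P,\eta)+\eta D$. Finally, $\Wone(U_\sharp Q,U_\sharp P)\le D$.
\end{proof}

This lemma also yields the population-limit rate of \citet{ngs24} for stable families. That rate is not needed below, and we leave it to Appendix~\ref{app:population}.

\subsection{Finite-Sample Algorithms}\label{ssec:finite}

\begin{tcolorbox}[colback=white]
\textbf{Setting B:} Let $0<\eps\le1/100$, $\rho\ge0$, and $n\ge13d/\eps$. The points $X_1,\dots,X_n$ are i.i.d.\ from $P$, where $\Sigma_P\preceq I_d$. After seeing them, an adversary gives the learner points $\tX_1,\dots,\tX_n$. The two empirical measures satisfy $\RWone(\tP_n,P_n)\le\rho$.
\end{tcolorbox}

This is Setting~B of \citet{ngs24}, with explicit constants and without the factor $\log d$ in the sample size. For nonempty $T\subseteq[n]$, write $\tP_T$ for the empirical measure of $(\tX_i)_{i\in T}$, and $\mu_T,\Sigma_T$ for its mean and covariance.
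\medskip

Our program has variables $a_i,w_{ij}\in[0,1]$ and $z_{ij}\in\R^d$, for $i,j\in[n]$. Think of $a_i$ as marking an outlier, $w_{ij}$ as marking a pair of inliers, and $z_{ij}$ as the clean difference of that pair.
\begin{equation}\label{eq:program}
\begin{aligned}
  \text{minimize}\quad&\frac1{n^2}\sum_{i,j}\bigl\|w_{ij}(\tX_i-\tX_j)-z_{ij}\bigr\|\\
  \text{subject to}\quad&a_i+a_j+w_{ij}\ge1\ \ \forall i,j,\qquad
  \sum_ia_i\le2\eps n,\qquad
  \frac1{n^2}\sum_{i,j}z_{ij}z_{ij}^\top\preceq6I_d.
\end{aligned}
\end{equation}
The last constraint bounds the operator norm of the matrix with columns $z_{ij}$. The program is thus convex, and the ellipsoid method solves it in polynomial time (Appendix~\ref{app:time} has the routine check).

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Cover and round}\label{alg:cover}
\KwIn{$\tX_1,\dots,\tX_n$ and $\eps$}
Find a feasible point of \eqref{eq:program} whose value is within $\sqrt\eps$ of the optimum\;
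\Return $\hat P_n=\tP_T$, where $T=\{i:a_i\le1/3\}$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Setting B, each of the following algorithms runs in polynomial time and returns $\hat P_n$ such that
\[
  \Wonek(\hat P_n,P)\lesssim\sqrt{k\eps}+\rho+\Wonek(P_n,P)\qquad\forall k\in[d]:
\]
\begin{itemize}
  \item[(a)] Algorithm~\ref{alg:cover}, with probability at least $5/6$;
  \item[(b)] the filter of \citet{ngs24} (Algorithm~\ref{alg:filter}), with probability at least $(5/6)^2>2/3$.
\end{itemize}
\end{theorem}

The randomness of the sample enters only through the next lemma.

\begin{lemma}[Inliers]\label{lem:inliers}
With probability at least $5/6$, after relabeling the clean points, there is a set $G\subseteq[n]$ with
\[
  |G|\ge(1-2\eps)n,\qquad
  \sum_{i\in G}\|\tX_i-X_i\|\le n\rho,\qquad
  \sum_{i\in G}(X_i-\mu_P)(X_i-\mu_P)^\top\preceq3nI_d.
\]
\end{lemma}
\begin{proof}
Assume $\mu_P=0$ and scan the clean points in order, starting from $M_0=nI_d$. At step $i$, put $K_i=M_{i-1}+2I_d$. If $X_i^\top K_i^{-1}X_i\le1/2$, accept $X_i$ and set $M_i=K_i-X_iX_i^\top$. Otherwise, set $M_i=K_i$. In both cases $M_i\succeq K_i/2\succ0$, and $M_n\succ0$ says that the accepted points satisfy the matrix inequality.

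The Sherman--Morrison formula gives $\tr M_i^{-1}\le\tr K_i^{-1}+2X_i^\top K_i^{-2}X_i$. Since $X_i$ is independent of $K_i$, and $\frac1{x+2}+\frac2{(x+2)^2}\le\frac1x$ for $x>0$,
\[
  \E\tr M_i^{-1}\le\E\tr\bigl(K_i^{-1}+2K_i^{-2}\bigr)\le\E\tr M_{i-1}^{-1}\le\dots\le d/n.
\]
By Markov's inequality, $X_i$ is rejected with probability at most $2\,\E\tr K_i^{-1}\le2d/n$. Hence, with probability at least $5/6$, at most $12d$ points are rejected.

It remains to unpack $\RWone$. If $\|P'-\tP_n\|_\tv\le\eps$, gluing gives uniform indices $J,J'\in[n]$ and an event $F$ of probability at least $1-\eps$ with $\E[\one_F\|\tX_J-X_{J'}\|]\le\Wone(P',P_n)$. The numbers $n\Pr(F,J=i,J'=j)$ form a fractional bipartite matching of size at least $(1-\eps)n$. By integrality of minimum-cost flows, the shortest matching with $\lfloor(1-\eps)n\rfloor$ edges has total length at most $n\Wone(P',P_n)$. Taking the infimum over $P'$ bounds this length by $n\rho$. Relabel along this matching, and let $G$ index the clean points that are both matched and accepted. It omits at most $\eps n+1+12d\le2\eps n$ indices.
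\end{proof}

From now on, fix data for which $G$ exists, and put $\eta=26\eps<1/2$. Let $P'$ be the empirical measure of the points $\tX_i$ for $i\in G$ and $X_i$ for $i\notin G$. Then $\Wone(P',P_n)\le\rho$ and $\|P'-\tP_n\|_\tv\le2\eps$. If $|T|\ge(1-24\eps)n$, we get $\|\tP_T-P'\|_\tv\le\eta$, and Lemma~\ref{lem:coupling} yields
\[
  \tfrac12\Wonek(\tP_T,P)\le\rho+\Wonek(P_n,P)+t_k(\tP_T,\eta)+\sqrt{k\eta}.
\]
It therefore suffices to show that the returned set $T$ satisfies
\begin{equation}\label{eq:goal}
  |T|\ge(1-24\eps)n\qquad\text{and}\qquad t_k(\tP_T,\eta)\lesssim\sqrt{k\eps}+\rho\quad\forall k\in[d].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The point $a_i=\one\{i\notin G\}$, $w_{ij}=\one\{i,j\in G\}$, $z_{ij}=w_{ij}(X_i-X_j)$ is feasible, because
\[
  \sum_{i,j\in G}(X_i-X_j)(X_i-X_j)^\top\preceq2|G|\sum_{i\in G}(X_i-\mu_P)(X_i-\mu_P)^\top\preceq6n^2I_d.
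\]
Its value is at most $2\rho$ by the triangle inequality.

Now let $(a,w,z)$ be the computed solution. Its residuals $r_{ij}=w_{ij}(\tX_i-\tX_j)-z_{ij}$ have average norm at most $2\rho+\sqrt\eps$. The budget on $a$ gives $|T|\ge(1-6\eps)n$, so $|T|^2\ge n^2/2$. The covering constraints give $w_{ij}\ge1/3$ for $i,j\in T$.

Take $U\in\cU_k$, a uniform index $J\in T$, and an event $E$ with $\Pr(E)\le\eta$. Let $J'\in T$ be uniform and independent of $(J,E)$. By Jensen's inequality and \eqref{eq:cs},
\begin{align*}
  \E\bigl[\one_E\|U(\tX_J-\mu_T)\|\bigr]
  &\le\E\bigl[\one_E\|U(\tX_J-\tX_{J'})\|\bigr]\\
  &\le3\,\E\bigl[\one_E\|Uz_{JJ'}\|\bigr]+3\,\E\|r_{JJ'}\|
  \le3\sqrt{12k\eta}+6(2\rho+\sqrt\eps).
\end{align*}
This proves \eqref{eq:goal}.
\end{proof}

The last display accounts for both delicate points. The program does not involve $k$, and Cauchy--Schwarz, the only source of $\sqrt k$, is never applied to the residuals.

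\begin{remark}[Sampling error]
The term $\Wonek(P_n,P)$ depends on neither the adversary nor the algorithm. In a corollary to their theorem, \citet{ngs24} bound it by $\tilde O(k\sqrt d\,n^{-1/\max\{k,2\}})$ using a result of \citet{boe24}. We do not reprove that bound. It can be substituted into either part of Theorem~\ref{thm:main}, since both success probabilities exceed $2/3$ by a constant.
\end{remark}

\subsection{The Original Filtering Algorithm}

Algorithm~\ref{alg:filter} restates the filter of \citet{ngs24}, with the size of $L$ rounded up to an integer. Each round that does not return deletes a maximizer of $g$ and leaves $T$ nonempty. So there are at most $n$ rounds, each with one eigendecomposition.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The trace norm filter of \citet{ngs24}}\label{alg:filter}
\KwIn{$\tX_1,\dots,\tX_n$, $\eps$, and $\rho$}
$T\gets[n]$, $\sigma\gets50$, $C\gets10^{10}$\;
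Let $\Pi$ project onto the span of the eigenvectors of $\Sigma_T$ with eigenvalue at least $\sigma^2$\;
\lIf{$\tr(\Pi(\Sigma_T-\sigma^2I_d))<C\eps+C\rho^2/\eps$}{\Return $\hat P_n=\tP_T$}
Put $g_i=\|\Pi(\tX_i-\mu_T)\|^2$ for $i\in T$, and let $L$ index the $\lceil6\eps|T|\rceil$ largest values\;
Delete each $i\in L$ from $T$ with probability $g_i/\max_jg_j$, and go to Step 2\;
\end{algorithm}

The original analysis invokes a certificate lemma in every round to control $\mu_T$. We avoid this by bounding the effect of the centering by a small fraction of the total score.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
At termination, $\Sigma_T\preceq\sigma^2I_d+\Pi(\Sigma_T-\sigma^2I_d)$, and the last matrix is positive semidefinite. Thus $\tr(U\Sigma_TU^\top)\le\sigma^2k+C\eps+C\rho^2/\eps$ for $U\in\cU_k$, and \eqref{eq:cs} gives the second half of \eqref{eq:goal}. We show that the first half holds with probability at least $5/6$ over the deletions.

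Let $H=\{i\in G:\|\tX_i-X_i\|\le\rho/\eps\}$. This set omits at most $3\eps n$ indices, and $\sum_{i\in H}\|\tX_i-X_i\|^2\le n\rho^2/\eps$. Consider a round that starts with $|T|\ge n/2$ and does not return. Write $g(S)=\sum_{i\in S}g_i$, $A=T\cap H$, and $B=T\setminus H$. Then $g(T)=|T|\tr(\Pi\Sigma_T)\ge\frac n2(\sigma^2\tr\Pi+C\rho^2/\eps)$, so
\[
  \sum_{i\in A}\|\Pi(\tX_i-\mu_A)\|^2\le\sum_{i\in H}\|\Pi(\tX_i-\mu_P)\|^2\le6n\tr\Pi+\frac{2n\rho^2}{\eps}\le\frac{g(T)}{200}.
\]
We have $|A|(\mu_A-\mu_T)=-\sum_{i\in B}(\tX_i-\mu_T)$ and $|B|/|A|\le3/47$. By Cauchy--Schwarz,
\[
  g(A)=\sum_{i\in A}\|\Pi(\tX_i-\mu_A)\|^2+|A|\,\|\Pi(\mu_A-\mu_T)\|^2
  \le\frac{g(T)}{200}+\frac{|B|}{|A|}\,g(B)\le\frac{g(T)}{10}.
\]
Since $|L|\ge3\eps n\ge|B|$, it follows that $g(L)\ge g(B)\ge9g(A)$, and hence $g(L)\le\frac98g(L\cap B)$. In conditional expectation, the round thus deletes at most $9/8$ times as many points in total as it deletes outside $H$.

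Let $N$ count the deletions in all rounds that start with $|T|\ge n/2$. Summing over rounds gives $\E N\le\frac98\cdot3\eps n<4\eps n$. So $N\le24\eps n<n/2$ with probability at least $5/6$. On this event $|T|$ never falls below $n/2$, and $N$ counts every deletion.
\end{proof}

\section{Concluding Remarks and Future Work}

Passing to pairwise differences lets one convex program handle both kinds of corruption, each in its own norm. We close with two questions about this approach.
\begin{itemize}
  \item The program has $\Theta(n^2d)$ variables. Can a sparse set of pairs give the same guarantee with a competitive running time?
  \item Rounding loses a constant factor in the second moments, which is harmless at the rate $\sqrt{k\eps}$. Is there an equally short argument for the sharper rates and the sliced adversary of \citet{pp25}?
\end{itemize}

\appendix

\section{Complements to Section~\ref{ssec:population}}\label{app:population}

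Theorem~\ref{thm:main} does not use this appendix. For $0<\gamma<1$ and $\delta\ge\gamma$, the stable family $\cS(\gamma,\delta)$ of \citet{ngs24} consists of those $P$ with $\Sigma_P\preceq I_d$ such that every distribution $Q\le P/(1-\gamma)$ has $\|\mu_Q-\mu_P\|\le\delta$ and $\|\Sigma_Q-\Sigma_P\|_{\mathrm{op}}\le\delta^2/\gamma$. Their population-limit rate is attained by the minimum $\RWone$ estimator of \citet{ncg23}.

\begin{proposition}[Population-limit risk]
Let $\eps\le0.49$ and $\cG\subseteq\cS(\gamma,\delta)$ with $\gamma\ge2\eps$. If $P,\hat P\in\cG$ are both within $\rho$ of an observation $\tP$ under $\RWone$, then $\Wonek(\hat P,P)\lesssim\sqrt k\,\delta+\rho$ for all $k\in[d]$.
\end{proposition}
\begin{proof}
Let $X\sim P$, let $\Pr(E)=p\le\gamma$, and let $Q$ be the law of $X$ given $E^c$. For each unit vector $v$,
\[
  \E\bigl[\one_E\langle v,X-\mu_P\rangle^2\bigr]\le v^\top\Sigma_Pv-(1-p)\,v^\top\Sigma_Qv\le p+\delta^2/\gamma\le2\delta^2/\gamma.
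\]
Applying \eqref{eq:cs} to $Z=\one_E(X-\mu_P)$ gives $t_k(P,2\eps)\le\sqrt{2k}\,\delta$, and likewise for $\hat P$. The approximate triangle inequality of \citet{ncg23} states that $\mathsf{W}_1^{2\eps}(\hat P,P)\le\RWone(\hat P,\tP)+\RWone(\tP,P)$, which is at most $2\rho$. Now apply Lemma~\ref{lem:coupling} with $\eta=2\eps$ and take the infimum over $P'$.
\end{proof}

\begin{remark}[Choice of estimator]
\citet{ngs24} state this rate for a different estimator: among measures obtained from $\tP$ by deleting at most a prescribed fraction of mass and renormalizing, the one closest to $\cG$ in $\Wtwo$. For arbitrary $\cG$ and small $k$, that estimator can fail. Take $\eps=0.1$, $\rho=0$, and $b=\sqrt{(d-1)/\eps}$. Let $P$ place mass $1-\eps$ at the origin and spread mass $\eps$ evenly over $\pm be_1,\dots,\pm be_{d-1}$. Then $\Sigma_P\preceq I_d$, so $\cG=\{P\}$ is stable with $\delta=O(1)$. Form $\tP$ by shifting the nonzero atoms by $be_d/2$. If the minimizer $Q$ has mass $s$ off the origin, then
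\[
  (\eps-s)b^2\le\Wtwo(Q,P)^2\le\Wtwo(\tP,P)^2\le\eps b^2/4.
\]
Comparing means along $e_d$ gives $\mathsf{W}_{1,1}(Q,P)\ge sb/2\ge\frac38\sqrt{(d-1)\eps}$, which is unbounded in $d$. This does not affect their finite-sample theorem.
\end{remark}

\section{Running Time for Section~\ref{ssec:finite}}\label{app:time}

Given separation and subgradient oracles, the ellipsoid method minimizes a Lipschitz convex function over a convex body. Its cost is polynomial in the dimension, the logarithms of the inner and outer radii, and the logarithm of the ratio of Lipschitz constant to accuracy \citep{gls88}.

The feasible set of \eqref{eq:program} lies in a ball of radius $O(n\sqrt d)$. It contains the ball of radius $\eps/3\ge1/n$ around the point $a_i=\eps$, $w_{ij}=1-\eps$, $z_{ij}=0$. Separation needs one eigenvector computation. The objective is $(1+\max_{i,j}\|\tX_i-\tX_j\|)$-Lipschitz. Hence Algorithm~\ref{alg:cover} runs in time polynomial in the length of its input.

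If $\rho$ is given, as it is for the filter, the number of arithmetic operations can be made $\mathrm{poly}(n,d)$ however large the outliers are. Shorten each difference $\tX_i-\tX_j$ in \eqref{eq:program} to length at most $R=20n^2(1+\rho)$, and solve to accuracy $\sqrt\eps+\rho$. Differences within $G$ have length at most $n\rho+2\sqrt{3n}<R$. For $i,j\in T$, the shortened difference has length at most $3(\|z_{ij}\|+\|r_{ij}\|)\le3(\sqrt6\,n+n^2(3\rho+1))<R$. So no difference used in the proof of Theorem~\ref{thm:main}(a) has been altered, and that proof applies with $3\rho+\sqrt\eps$ in place of $2\rho+\sqrt\eps$.

\end{document}
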